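\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cadlag}{{c\`adl\`ag}}
\newcommand{\cm}{\mathrm{cm}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cint}{\boldsymbol{\cdot}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\prf}[1]{\bigskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A criterion for survival of investment strategies in a continuous-time
market with long-lived assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

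\begin{document}
\maketitle

\begin{abstract}
We study a continuous-time game in which finitely many investors trade
dividend-paying assets at prices set by their own demand. The investors
consume the same fraction of wealth and use semimartingale strategies with
strictly positive portfolio weights. We prove that the wealth dynamics is well
posed and describe all survival strategies, i.e.\ those which keep an
investor's share of market wealth away from zero against any competitors. A
strategy is survival if and only if, almost surely, its weights are bounded
away from zero and an explicit increasing process, computed from the
semimartingale characteristics of the weights and the dividends, is finite at
infinity. On the set where this process diverges, a competitor with arbitrarily
small capital can take over the market by trading ahead of the strategy. In
contrast to discrete time, a strategy may fail to be survival even if it
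converges to the Kelly rule exponentially fast.
\end{abstract}

\section{Introduction}

Evolutionary finance asks which investment strategies retain a share of market
wealth when prices are formed by the strategies themselves and nothing is
assumed about the rationality of competitors. A strategy that does so against
all competitors is called \emph{survival}. Zhitlukhin \cite{Z19} developed this
theory in continuous time for short-lived assets, which pay off and disappear,
and so are never resold. He constructed a survival strategy and showed that,
roughly speaking, survival is decided by how close the values of a strategy are
to that one.

A stock market is harder, because capital gains enter the wealth equation and
make it implicit. In discrete time, the \emph{Kelly rule}, which invests in
proportion to discounted expected relative dividends, is survival under a
non-degeneracy assumption \cite{AEHX11}. In continuous time, the survival
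results known to us concern constant strategies \cite{PS10b} or investors too
small to move prices \cite{Z22}.

In this paper we find all survival strategies in a continuous-time stock market
with several large investors. The filtration is arbitrary, dividends may be
paid continuously or in lumps, and strategies may jump. We assume that the
portfolio weights are strictly positive semimartingales and that all investors
consume the same exogenous fraction of wealth. The cumulative fraction consumed
must tend to infinity, and its jumps must stay away from~1.

The answer has a different form than for short-lived assets. To a strategy
$\lambda$ we attach the gains that the assets would yield if their relative
prices were equal to $\lambda$. From the drift of these gains we build an
increasing process $\Gamma$, which vanishes for the Kelly rule. Our main
theorem says that $\lambda$ is survival if and only if, almost surely, its
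weights are bounded away from zero and $\Gamma_\infty<\infty$. For the
necessity of the second condition we construct a competitor who starts with any
positive capital and obtains the whole market on the set
$\{\Gamma_\infty=\infty\}$. We also deduce when survival strategies exist and
what they imply for prices in the long run.

Since $\Gamma$ involves the drift of a strategy, survival depends on how the
weights move, and not only on their values. With constant dividend shares and a
constant consumption rate, a deviation from the Kelly rule of the form
$(1+t)^{-1}$ is harmless, while the much smaller deviation $e^{-t}\sin e^t$
lets a competitor drive the investor out exponentially fast. The second
strategy does survive against the Kelly rule. So the usual method of obtaining
necessary conditions, which is to test a strategy against that rule, cannot
give the answer here.

The proofs follow the weighted geometric mean of the numbers of shares that an
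investor holds, instead of the investor's wealth. A competitor who distorts
prices can change this mean in two ways. He collects a stochastic integral of
the distortion with respect to the gains above, and he pays a cost which is
locally quadratic in the distortion. The process $\Gamma$ measures the best
balance between the two.

Section~\ref{s-model} sets up the market, and Section~\ref{s-survival} defines
survival, the Kelly rule and $\Gamma$. The results are stated and compared with
earlier work in Section~\ref{s-main}, and proved in Section~\ref{s-proofs}.

\section{The market model}\label{s-model}

\subsection{Preliminary consideration: discrete time}\label{s-discrete}

There are $M\ge2$ investors and $N\ge2$ assets, each in unit supply. At times
$t=1,2,\ldots$ asset $n$ pays a dividend $\Delta X_t^n\ge0$ in a perishable
good, and the total dividend is positive. Every investor consumes a fraction
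$\delta_t\in(0,1)$ of wealth. Investor $m$ divides the remainder $Y_t^m$
between the assets in proportions $\lambda_t^{m,n}$. Market clearing determines
the prices $S$ and the numbers of shares held $\theta$:
\begin{equation}\label{clearing}
S_t^n=\sum_m\lambda_t^{m,n}Y_t^m,\qquad
\theta_t^{m,n}=\lambda_t^{m,n}Y_t^m/S_t^n .
\end{equation}
The budget equation is
$Y_t^m=(1-\delta_t)\sum_n\theta_{t-1}^{m,n}(S_t^n+\Delta X_t^n)$. Divide it by
the total wealth $W_t=\sum_mY_t^m$, and put $r=Y/W$, $\pi=S/W$,
$R_t^n=\Delta X_t^n/\sum_k\Delta X_t^k$. We get
\begin{equation}\label{discrete}
r_t^m=\sum_n\theta_{t-1}^{m,n}\bigl((1-\delta_t)\pi_t^n+\delta_tR_t^n\bigr).
\end{equation}
This is essentially the model of \cite{AEHX11}. The equation is implicit, since
$\pi_t$ depends on $r_t$.

\subsection{Notation}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$
satisfying the usual conditions. For vectors, $xy$ is the scalar product, and
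$|x|$, $\|x\|$, $\|x\|_\infty$ are the $l_1$, $l_2$ and $l_\infty$ norms. For a
matrix $c$, the quadratic form is written $xcx$. Functions, ratios,
inequalities and the addition of a scalar act on vectors coordinatewise. The
simplex is the set $\{x\ge0:|x|=1\}$.

By $h\cint U$ we denote the stochastic or Stieltjes integral over $(0,t]$,
summed over coordinates if both processes are vectors. For a semimartingale
$U$, we write $[U]$ for its quadratic variation and $U^\cm$ for its continuous
martingale part. The continuous part of an increasing process $V$ is $V^c$. We
use \cite{JS} for standard facts of stochastic calculus.

\subsection{The general model}

The cumulative fraction of wealth consumed is an adapted non-decreasing
\cadlag\ process $V$ such that, for a constant $\gamma<1$,
\[
V_0=0,\qquad \Delta V\le\gamma,\qquad V_\infty=\infty .
\]
A \emph{strategy} is a semimartingale $\lambda$ with values in the simplex of
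$\R^N$ such that $\lambda>0$ and $\lambda_->0$. Prices and holdings are given
by \eqref{clearing}. If $X$ is the vector of cumulative dividends, the budget
equation reads
\begin{equation}\label{budget}
dY_t^m=\theta_{t-}^m(dS_t+dX_t)-\frac{Y_t^m}{1-\Delta V_t}\,dV_t .
\end{equation}
Summation over $m$ shows that total consumption equals total dividends.
Accordingly, we assume that $dX=RW\,dV/(1-\Delta V)$. Here $R$ is an optional
process of \emph{dividend shares} with values in the simplex, and $W$ is a
semimartingale with $W,W_->0$, which is taken as the total wealth. For example,
if $V_t=\rho t$, then $W$ is the total dividend intensity divided by $\rho$.

The process $W$ can be eliminated. For a semimartingale $p$ in the simplex,
define its \emph{gains process}
\begin{equation}\label{gains}
Z(p)=p-p_0+(R-p)\cint V .
\end{equation}
The coordinates of $Z(p)$ sum to zero, and
\begin{equation}\label{Zjump}
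p_-+\Delta Z(p)=(1-\Delta V)p+R\Delta V
\end{equation}
lies in the simplex. Put $r=Y/W$, $\pi=S/W$ and $B=r^m-\theta^m_-\cint\pi$.
Integration by parts gives $dY^m-\theta_-^mdS=W_-dB+d[W,B]$. So \eqref{budget}
is equivalent to $dB=(\theta_-^mR-r^m)\,dV/(1-\Delta V)$, which rearranges to
\begin{equation}\label{market}
r^m=r_0^m+\theta_-^m\cint Z(\pi),\qquad
\pi=\sum_kr^k\lambda^k,\qquad
\theta^{m,n}=\frac{r^m\lambda^{m,n}}{\pi^n}.
\end{equation}
From now on the model is equation \eqref{market}, with data $V$ and $R$. At a
jump time it takes the form \eqref{discrete}.

\begin{proposition}\label{p-wellposed}
For any strategies $\lambda^1,\ldots,\lambda^M$ and any non-random $r_0>0$ with
$|r_0|=1$, equation \eqref{market} has a unique solution among semimartingales
$r$ in the simplex of $\R^M$ such that $r>0$ and $r_->0$.
\end{proposition}

\section{Survival strategies}\label{s-survival}

\subsection{The notion of survival}

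As in \cite{AEHX11,Z19}, a strategy $\lambda$ is \emph{survival} if
\[
\inf_{t\ge0}r_t^1>0\quad\text{a.s.}
\]
whenever $\lambda^1=\lambda$, for every $r_0$ and all strategies
$\lambda^2,\ldots,\lambda^M$. The competitors' strategies are arbitrary, so
they may be tailored to $\lambda$ and $r_0$. They are adapted to the same
filtration as $\lambda$.

\subsection{The Kelly rule and the process $\Gamma$}

Let $D$ solve $dD=-D_-dV$, $D_0=1$. This process is positive and decreases to
zero. The \emph{Kelly rule} is the \cadlag\ process in the simplex given by
\[
\hat\lambda_t=\frac1{D_t}\,
\E\biggl(\int_{(t,\infty)}D_{s-}R_s\,dV_s\biggm|\F_t\biggr).
\]
For any semimartingale $p$ in the simplex, integration by parts yields
\begin{equation}\label{discounted}
Dp+(D_-R)\cint V=p_0+D_-\cint Z(p).
\end{equation}
For $p=\hat\lambda$ the left-hand side is a martingale. Hence $Z(\hat\lambda)$
is a local martingale.

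Now take any strategy $\lambda$ and write $Z=Z(\lambda)$. By \eqref{Zjump},
$|\Delta Z|\le2$. So $Z=A+L$, where $A$ is predictable of finite variation and
$L$ is a locally bounded local martingale. As in
\cite[Proposition~II.2.9]{JS}, there are a predictable increasing process $G$,
a predictable vector $a$ and a predictable non-negative definite matrix $c$
such that
\[
A=a\cint G,\qquad c\cint G\ \text{is the compensator of}\ [Z,Z]+V\,\Id .
\]
Define
\begin{equation}\label{Gamma}
\psi_t=\max_{\|h\|\le1}\Bigl(ha_t-\frac12hc_th\Bigr),\qquad
\Gamma=\Gamma(\lambda)=\psi\cint G .
\end{equation}
Since $0\le\psi\le\|a\|$, the process $\Gamma$ is finite and non-decreasing,
and $\Delta\Gamma\le\|\Delta A\|\le2$. By homogeneity it does not depend on the
choice of $G$. If $\hat\lambda$ is a strategy, then $\Gamma(\hat\lambda)=0$.

\begin{remark}
By the minimax theorem, $\psi=\inf_b(\|a-cb\|+\frac12bcb)$. For continuous $Z$
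and $V$ this shows which drifts are compatible with $\Gamma_\infty<\infty$.
They are the sums of three parts: one of finite total variation, one with a
square integrable density with respect to $V$, and a Girsanov-type drift
$d[L,L]\,b$ with $[b\cint L]_\infty<\infty$.
\end{remark}

\section{Main results}\label{s-main}

\subsection{Statements}

The assumptions of Section~\ref{s-model} are in force throughout. Our main
result is the following criterion.

\begin{theorem}\label{t-criterion}
A strategy $\lambda$ is survival if and only if, with probability one,
\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=1mm]
\item $\inf_{t,n}\lambda_t^n>0$,
\item $\Gamma_\infty(\lambda)<\infty$.
\end{enumerate}
Moreover, if investor 1 uses any strategy $\lambda$, then, for any competitors,
$\inf_tr_t^1>0$ a.s.\ on the set where (a) and (b) hold.
\end{theorem}

Condition (b) is necessary in a strong sense. A single competing strategy
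exploits its failure on the whole set $\{\Gamma_\infty=\infty\}$, while barely
moving prices and risking almost nothing.

\begin{theorem}\label{t-predator}
For any strategy $\lambda$, any $r_0$ and any $\epsilon>0$ there is a strategy
$\mu$ such that in the profile $(\lambda,\mu,\ldots,\mu)$, a.s.\ for all $t$,
\[
\|\ln(\pi_t/\lambda_t)\|_\infty\le\epsilon,\qquad
r_t^1\le e^\epsilon r_0^1,\qquad
r_t^1\le\kappa'e^{-\kappa\Gamma_t(\lambda)},
\]
where $\kappa,\kappa'$ are positive finite random variables. In particular,
$r_t^1\to0$ a.s.\ on $\{\Gamma_\infty(\lambda)=\infty\}$.
\end{theorem}

The criterion also decides when survival is possible at all.

\begin{theorem}\label{t-existence}
A survival strategy exists if and only if
\begin{equation}\label{nondeg}
\inf_{t,n}\hat\lambda_t^n>0\quad\text{a.s.}
\end{equation}
In this case $\hat\lambda$ is survival, a strategy $\lambda$ is survival if and
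only if $\Gamma_\infty(\lambda)<\infty$ a.s., and every survival strategy
satisfies $\lambda_t-\hat\lambda_t\to0$ a.s.
\end{theorem}

Next we describe the effect of a survival strategy on the market. For
strategies $p,p'$ write $p\sim p'$ if, a.s.\ for all $n,k$,
\[
\|p-p'\|^2\cint V_\infty<\infty,\qquad
\bigl[\ln(p^n/p^k)-\ln(p'^n/p'^k)\bigr]_\infty<\infty .
\]
This is an equivalence relation. Let
$\tilde\lambda=\sum_{m\ge2}r^m\lambda^m/(1-r^1)$ be the aggregate strategy of
the competitors of investor~1.

\begin{theorem}\label{t-structure}
Suppose investor 1 uses a survival strategy $\lambda$. Then
$\lambda\sim\hat\lambda$ and, for any competitors, $\pi\sim\hat\lambda$.
Moreover, $r_t^1\to1$ a.s.\ on the set
$\{\|\tilde\lambda-\hat\lambda\|^2\cint V_\infty=\infty\}$.
\end{theorem}

Thus the mispricing is square integrable, and the excess volatility of relative
prices is finite in total. It also follows that a continuous strategy of finite
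variation cannot be survival if some $\ln(\hat\lambda^n/\hat\lambda^k)$ has
infinite total quadratic variation with positive probability.

In the next two cases the criterion can be written in terms of the deviation
from the Kelly rule.

\begin{proposition}\label{p-examples}
Assume \eqref{nondeg}, and let $\lambda=\hat\lambda+f$ be a strategy.

1) Suppose $V_t=\rho t$, the compensator of $\sum_n[\hat\lambda^n]$ has a
bounded density with respect to time, and $f$ is absolutely continuous. Then
$\lambda$ is survival if and only if
\[
\int_0^\infty\Bigl(\|f_t\|^2+\min\bigl(\|\dot f_t\|,\|\dot f_t\|^2\bigr)\Bigr)dt
<\infty\quad\text{a.s.}
\]

2) Suppose the filtration, $V$ and $\lambda$ change only at integer times, and
$\delta_t=\Delta V_t\ge\underline\delta>0$ for $t=1,2,\ldots$, where
$\underline\delta$ is a constant. Then $\lambda$ is survival if and only if
$\sum_t\|f_t\|^2<\infty$ a.s. This remains true if the competitors' strategies
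must also change only at integer times.
\end{proposition}

For an example, let $V_t=\rho t$ and let $R>0$ be constant, so that
$\hat\lambda=R$. Take a small vector $z\ne0$ whose coordinates sum to zero. The
strategy $R+z/(1+t)$ is survival. The strategy $R+ze^{-t}\sin e^t$ is not. For
it $\Gamma_t$ grows linearly, so the competitor of Theorem~\ref{t-predator}
drives it out exponentially fast. Nevertheless it survives against
$\hat\lambda$, as we check at the end of Section~\ref{s-proofs}.

\begin{remark}\label{r-degenerate}
Condition (a) is needed because a competitor can create a brief bubble in an
asset of small weight at almost no cost. If $\hat\lambda$ is a strategy but
\eqref{nondeg} fails, the Kelly rule retains a weaker property. Against any
competitors, its relative wealth is a.s.\ bounded away from zero outside a set
of times of finite $dV$-measure. This is also proved at the end of
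Section~\ref{s-proofs}.
\end{remark}

\subsection{Relation to other results in the literature}

The closest work is that of Amir, Evstigneev, Hens and Xu \cite{AEHX11}, in
discrete time. Assuming a uniform lower bound on expected dividend shares, they
proved that the Kelly rule is survival. They also proved that survival
strategies depending only on exogenous information satisfy
$\sum_t\|\lambda_t-\hat\lambda_t\|^2<\infty$. The second part of
Proposition~\ref{p-examples} recovers these statements in our setting and adds
the converse. In discrete time the increments of a square summable sequence are
square summable, so the condition on $\dot f$ in the first part has no
counterpart there. Local evolutionary stability of the Kelly rule goes back to
\cite{EHS06}.

In continuous time, Palczewski and Schenk-Hopp\'e obtained wealth dynamics as a
limit of discrete models \cite{PS10a} and studied selection among constant
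strategies \cite{PS10b}. Zhitlukhin \cite{Z22} considered a representative
agent who alone sets prices, in a filtration where all martingales are
continuous. He showed that $\hat\lambda$ is the unique growth optimal strategy
of that agent, and found when an infinitesimal investor survives against it.
The martingale property of $Z(\hat\lambda)$ appears there. Price impact of a
competitor, on which our necessity proofs rest, is absent from that model.

For short-lived assets, see \cite{AES13,Z19}. Shatilovich and Tokaeva
\cite{ST26} recently gave a necessary and sufficient condition for survival in
a continuous-time prediction market, for strategies bounded away from zero. It
is an integral of a relative entropy, and so involves only the values of a
strategy. Our theorems concern a different model and do not contain these
results. The proof of dominance in Theorem~\ref{t-structure} follows the
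pattern of \cite{Z19}.

Several tools have precedents. Weighted logarithms of holdings are used for the
Kelly rule in \cite{AEHX11}. Lemma~\ref{l-entropy} below is a version, with
dividends and jumps, of the energy--entropy decomposition of Pal and Wong
\cite{PW13}, which extends Fernholz's master formula \cite{F02}. The geometric
mean of holdings is the invariant of geometric mean market makers, whose losses
from changing weights are studied in \cite{Evans20,W26}. The functional
\eqref{Gamma} resembles the one that decides existence of the num\'eraire
portfolio in \cite{KK07}, and Lemma~\ref{l-merge} is in the spirit of merging
of opinions \cite{BD62}. Trading against predictable orders is known as
predatory trading \cite{BP05}.

\section{Proofs}\label{s-proofs}

We will use the functions $\phi(x)=e^{-x}-1+x$ on $\R$ and $w(x)=x^2/(1+x)$ on
$\R_+$. The function $w$ is increasing, $w(kx)\le k^2w(x)$ for $k\ge1$, and
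\begin{equation}\label{phi}
\tfrac12w(|x|)\le\phi(x)\le\tfrac12x^2e^{|x|}.
\end{equation}

Let $\lambda,\pi$ be any two strategies, and let $r$ be the scalar solution of
\begin{equation}\label{linear}
dr=r_-\,(\lambda_-/\pi_-)\,dZ(\pi),\qquad r_0>0 .
\end{equation}
By \eqref{Zjump}, $r>0$ and $r_->0$. The relative wealth of every investor in
\eqref{market} satisfies an equation of this form. Put
\begin{equation}\label{yuxi}
y=\ln(\lambda/\pi),\qquad u=y+\ln r,\qquad\theta=e^u,\qquad\xi=-\lambda u .
\end{equation}
Then $r=\theta\pi$ and $\lambda e^{-y}=1$. Hence
\begin{equation}\label{xi-r}
\lambda y=\lambda\phi(y)\ge0,\qquad\ln r=-\xi-\lambda y\le-\xi .
\end{equation}
For an investor in the market, $\theta$ is the vector of holdings. So $u\le0$
and $\xi\ge0$ in that case.

\begin{lemma}\label{l-entropy}
We have $\xi=\xi_0-y_-\cint Z(\lambda)-K$ with the non-decreasing process
\begin{multline}\label{K}
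K_t=\frac12\sum_n\lambda^n\cint[u^n]^c_t
+\sum_{s\le t}(1-\Delta V_s)\lambda_s\phi(\Delta u_s)\\
+\bigl(\lambda\phi(y)+R\phi(\Delta\ln r-y_-)\bigr)\cint V_t .
\end{multline}
\end{lemma}

\noindent\textbf{Proof.} By It\^o's formula, up to absolutely convergent sums
of jumps,
\begin{align*}
d\ln r&=e^{y_-}d\pi+(Re^y-1)\,dV^c-\tfrac12d[\ln r]^c,\\
d(\lambda y)&=y_-d\lambda-e^{y_-}d\pi+\tfrac12\sum_n\lambda^nd[y^n]^c,
\end{align*}
where we used $\sum_nd\lambda^n=0$. The same relation gives
$(\ln r)^\cm=-\lambda_-\cint y^\cm$, and therefore
\[
\sum_n\lambda^nd[y^n]^c-d[\ln r]^c=\sum_n\lambda^nd[u^n]^c .
\]
Add the two expansions and substitute $d\lambda=dZ(\lambda)-(R-\lambda)dV$. We
find that $-\xi-y_-\cint Z(\lambda)$ has finite variation, and its continuous
part has the differential
\[
\tfrac12\sum_n\lambda^nd[u^n]^c+\bigl(\lambda y+R(e^y-1-y)\bigr)dV^c=dK^c .
\]

It remains to compare the jumps. With $\delta=\Delta V$, equations
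\eqref{Zjump} and \eqref{linear} give
\begin{equation}\label{rjump}
r/r_-=(1-\delta)\lambda e^{-\Delta y}+\delta Re^{y_-}.
\end{equation}
Thus the exponential terms of $\phi$ cancel the constant terms in $\Delta K$,
and
\begin{align*}
\Delta K&=(1-\delta)\lambda\Delta u+\delta(\Delta\ln r-Ry_-)+\delta\lambda y\\
&=\Delta\ln r+\lambda y-\bigl((1-\delta)\lambda+\delta R\bigr)y_-
=-\Delta\xi-y_-\Delta Z(\lambda).
\end{align*}
\qed

\prf{Proof of Proposition~\ref{p-wellposed}.} Let $\Lambda$ be the $N\times M$
matrix with columns $\lambda^m$. For $x>0$ in the simplex, let
$\Theta(x,\Lambda)$ be the $M\times N$ matrix with entries
$x^m\lambda^{m,n}/(\Lambda x)^n$. Both matrices are positive and
column-stochastic. For any column-stochastic $N\times M$ matrix $\Lambda'$, the
product $\Theta\Lambda'$ is positive and column-stochastic. So it is a strict
$l_1$-contraction of the space of vectors with zero sum. For $\delta\in[0,1]$
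we can therefore define, on vectors with zero sum,
\[
T(x,\Lambda,\Lambda',\delta)
=\bigl(\Id-(1-\delta)\Theta(x,\Lambda)\Lambda'\bigr)^{-1}\Theta(x,\Lambda).
\]
This map is smooth in all its arguments. Integrating $\pi=\Lambda r$ by parts,
we rewrite \eqref{market} as
\begin{equation}\label{implicit}
dr=T(r_-,\Lambda_-,\Lambda_-,0)
\bigl\{(d\Lambda)r_-+d[\Lambda,r]+(R-\Lambda r)\,dV\bigr\}.
\end{equation}
Write $F(x,\Lambda)\Lambda'=T(x,\Lambda,\Lambda,0)\Lambda'x$ for matrices
$\Lambda'$ with zero column sums. Equation \eqref{implicit} implies
$r^\cm=F(r_-,\Lambda_-)\cint\Lambda^\cm$, which expresses $[\Lambda,r]^c$
through $[\Lambda,\Lambda]^c$. At a jump, $r$ is the fixed point of the affine
map
\[
x\mapsto\Theta(r_-,\Lambda_-)\bigl((1-\Delta V)\Lambda x+R\Delta V\bigr),
\]
which sends the simplex into its relative interior. Hence $r>0$ after the jump,
and
\[
\Delta r=T(r_-,\Lambda_-,\Lambda,\Delta V)
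\bigl\{(\Delta\Lambda)r_-+(R-\Lambda r_-)\Delta V\bigr\}.
\]
The right-hand side differs from $F(r_-,\Lambda_-)\Delta\Lambda$ by a function
of $r_-$ which, together with its derivative, is
$O(\|\Delta\Lambda\|^2+\Delta V)$. This estimate is uniform while the entries
of $r_-$ and $\Lambda_-$ are bounded away from zero.

Substitute these expressions and put $C=V+\sum_{m,n}[\lambda^{m,n}]$. We obtain
the explicit equation
\begin{equation}\label{explicit}
dr=F(r_-,\Lambda_-)\,d\Lambda+b_t(r_-)\,dC ,
\end{equation}
where $b_t(x)$ is optional, and is bounded and Lipschitz in $x$ with the same
uniformity. Conversely, a solution of \eqref{explicit} has the continuous
martingale part and the jumps found above, so it solves \eqref{implicit}. (A
similar reduction is used for Marcus equations in \cite{KPP95}.)

Fix $j$. Cut off the coefficients outside the set where all entries of $x$ and
$\Lambda_-$ are at least $1/j$, so that they become bounded and Lipschitz on
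the hyperplane $\sum_mx^m=1$. The resulting equation has a unique solution by
Picard iteration. Indeed, by \cite{MP80} there is an adapted increasing
\cadlag\ process $U$ such that
\[
\E\sup_{t<\tau}\|h\cint\Lambda_t\|^2\le
\E\bigl(U_{\tau-}(\|h\|^2\cint U)_{\tau-}\bigr)
\]
for all stopping times $\tau$ and bounded predictable $h$. After adding $C$ to
$U$, the same bound holds for integrals of optional processes with respect to
$C$, by the Cauchy--Schwarz inequality. So the iteration is a contraction on
any stochastic interval $[\tau,\tau')$ on which $U(U-U_\tau)$ is small enough.
The value at $\tau'$ is then explicit, and successive intervals of this kind
exhaust $\R_+$.

This gives a unique solution of \eqref{market} on $[0,\zeta_j]$, where
$\zeta_j$ is the first time an entry of $r$ or $\Lambda$ is at most $1/j$. To
show that $\zeta_j\to\infty$, apply Lemma~\ref{l-entropy} to investor $m$ on
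$[0,\zeta_j]$. Together with \eqref{xi-r} it gives
\[
\ln r^m\ge-\xi_0+y_-\cint Z(\lambda^m)-\|y\|_\infty .
\]
Since $\pi$ is a convex combination of the strategies,
$\|y\|_\infty\le-\ln\min_{k,n}\lambda^{k,n}$. Thus $y_-$, extended by zero
outside $\bigcup_j[0,\zeta_j]$, is predictable and locally bounded. The
right-hand side is therefore a.s.\ bounded on each finite interval, uniformly
in $j$. Hence $\zeta_j\to\infty$. \qed

\bigskip
In the rest of the paper $Z=Z(\lambda)$. For a locally bounded predictable $h$,
put
\[
q(h)=[h\cint Z]+\|h\|^2\cint V,\qquad\tilde q(h)=(hch)\cint G ,
\]
so that $\tilde q(h)$ is the compensator of $q(h)$. Using the vectors
$\pm\beta h$ in \eqref{Gamma}, we obtain
\begin{equation}\label{young}
|ha|\le\frac\psi\beta+\frac\beta2hch
\qquad\text{for }\|h\|\le1,\ \beta\in(0,1].
\end{equation}

\begin{lemma}\label{l-gamma}
1) Let $h$ be predictable and locally bounded. Then a.s.\ on the set
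$\{\Gamma_\infty<\infty,\ \sup_t\|h_t\|<\infty\}$, either $q(h)_\infty<\infty$
and $h\cint Z$ converges, or $q(h)_\infty=\infty$ and $h\cint Z=o(q(h))$.

2) There is a continuous adapted process $g$ of finite variation, with
$\|g\|\le1$, such that $B=g\cint Z-\frac14\|g\|^2\cint V$ satisfies
$\inf_t(B_t-\Gamma_t)>-\infty$ a.s.
\end{lemma}

\noindent\textbf{Proof.} Suppose $\|h\|\le1$. The processes $h\cint L$ and
$q(h)-\tilde q(h)$ are locally square integrable martingales. Their predictable
quadratic variations are at most a constant times $\tilde q(h)$, for the second
one because $q(h)$ has bounded jumps. We apply the convergence theorem and the
strong law for such martingales \cite[Chapter~2, \S6]{LS}:
\begin{equation}\label{slln}
\begin{aligned}
&h\cint L\text{ and }q(h)-\tilde q(h)\text{ converge on }
\{\tilde q(h)_\infty<\infty\},\\
&\text{and are }o(\tilde q(h))\text{ on }\{\tilde q(h)_\infty=\infty\}.
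\end{aligned}
\end{equation}

1) Replacing $h$ with $j^{-1}h\,\I(\|h\|\le j)$ for $j=1,2,\ldots$, we may
assume that $\|h\|\le1$. By \eqref{young}, the variation of $h\cint A$ is at
most $\Gamma/\beta+\beta\tilde q(h)/2$ for every $\beta\in(0,1]$. The claim now
follows from \eqref{slln}.

2) Let $h$ be a predictable maximizer in \eqref{Gamma}, which exists by
measurable selection. Put $H=(\|a\|+\tr c)\cint G$. A bounded left-continuous
adapted process is the pointwise limit of its backward moving averages, which
are adapted and Lipschitz in $t$. By a monotone class argument, for each
$k\ge0$ there is thus an adapted Lipschitz process $g^{(k)}$ with
\[
\P\bigl(\|g^{(k)}-h\|\cint H_{k+1}>2^{-k}\bigr)\le2^{-k}.
\]
Projecting on the unit ball, we may assume $\|g^{(k)}\|\le1$. Set
$g_t=\sum_k(1-|t-k|)^+g_t^{(k)}$. By the Borel--Cantelli lemma,
$\|g-h\|\cint H_\infty<\infty$ a.s. Consequently
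$g\cint A-\frac12\tilde q(g)-\Gamma$ is a.s.\ bounded, and
\[
B-\Gamma\ge g\cint L+\tfrac12\tilde q(g)-\tfrac14q(g)+O(1).
\]
By \eqref{slln}, the right-hand side either stays bounded or tends to
$+\infty$. \qed

\bigskip
The next lemma constructs competitors. We first choose the prices, and then
find a strategy that produces them.

\begin{lemma}\label{l-tilt}
Let $\lambda$ be a strategy, and let $g$ be an adapted \cadlag\ process in
$\R^N$ of finite variation, whose number of jumps $\nu_t$ on $[0,t]$ is finite.
Put
\[
\pi^n=\lambda^ne^{g^n}/(\lambda e^g),\qquad
\bar g=\max(\|g\|_\infty,\|g_-\|_\infty).
\]
Define $r,y,u,\xi,K$ by \eqref{linear}, \eqref{yuxi} and \eqref{K}, where $r$
starts from $r_0^1$. Then
\begin{gather}
\|y\|_\infty\le2\bar g,\qquad u=-\xi-g+\lambda g,\qquad
\xi=\xi_0+g_-\cint Z-K,\label{tilt}\\
dK\le20\bar g^2e^{6\bar g}(dV+d\nu).\label{Kupper}
\end{gather}
If $u$ is bounded above by a negative constant, there is a strategy $\mu$ such
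that in the profile $(\lambda,\mu,\ldots,\mu)$ the relative prices are $\pi$
and $r^1=r$.
\end{lemma}

\noindent\textbf{Proof.} We have $y=\ln(\lambda e^g)-g$, and the coordinates of
$Z$ sum to zero. This gives \eqref{tilt}, and also $\|y_-\|_\infty\le2\bar g$.

All coordinates of $y$ have the same continuous martingale part. Hence
$u^\cm=y^\cm-\lambda_-\cint y^\cm=0$, and \eqref{phi} yields
$dK^c\le4\bar g^2e^{2\bar g}dV^c$. For the jumps, let $\delta=\Delta V$ and
\[
\Phi(b)=(1-\delta)\lambda\phi(b+\Delta y)+\delta R\phi(b-y_-),\qquad b\in\R .
\]
Then $\Delta K=\delta\lambda\phi(y)+\Phi(\Delta\ln r)$, and the first term is at
most $2\bar g^2e^{2\bar g}\delta$. By \eqref{rjump},
$\Phi'(b)=1-e^{-b}r/r_-$, so $\Delta\ln r$ minimizes $\Phi$. If $\Delta g=0$,
all coordinates of $\Delta y$ are equal, and
$\Phi(-\Delta y^1)\le18\bar g^2e^{6\bar g}\delta$. Otherwise we use
$\Phi(0)\le8\bar g^2e^{4\bar g}$. This proves \eqref{Kupper}.

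If $u$ is bounded above by a negative constant, then $\theta$ and $r=\theta\pi$
are bounded away from 1. So
\[
\mu^n=\frac{\pi^n(1-\theta^n)}{1-r}=\frac{\pi^n-r\lambda^n}{1-r}
\]
is a strategy. Let $r^1=r$ and $r^m=(1-r)r_0^m/(1-r_0^1)$ for $m\ge2$. The
prices are then $\pi$, and investor $m\ge2$ holds $(1-\theta)r_0^m/(1-r_0^1)$.
Since $d(1-r)=(1-\theta_-)\,dZ(\pi)$, these processes solve \eqref{market}. By
Proposition~\ref{p-wellposed} they are its only solution. \qed

\prf{Proof of Theorem~\ref{t-criterion}.} \emph{Sufficiency.} Take any profile
with $\lambda^1=\lambda$ and use the notation \eqref{yuxi} for investor~1. Put
\[
\eta=1+\xi\ge1,\qquad h=-y_-/\eta_-,\qquad K'=\eta_-^{-1}\cint K .
\]
By Lemma~\ref{l-entropy}, $d\eta=\eta_-(h\,dZ-dK')$. Therefore
\begin{equation}\label{logeta}
\ln\eta=\ln\eta_0+h\cint Z-J,
\end{equation}
where, with $x_s=h_s\Delta Z_s$,
\[
J_t=(K')^c_t+\tfrac12[h\cint Z]^c_t
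+\sum_{s\le t}\bigl(x_s-\ln(1+x_s-\Delta K'_s)\bigr).
\]

We now argue on a path where (a) and (b) hold. Let
$\epsilon=\inf_{t,n}\lambda_t^n$. The positive constants $c_i$ below depend
only on $\epsilon,\gamma,N$. Since $u\le0$, we have $u\ge-\xi/\epsilon$. Also
$\ln r=\ln(\theta\pi)$ lies between the smallest and the largest coordinate of
$u$. Hence
\begin{equation}\label{bounds}
r\ge e^{-\xi/\epsilon},\qquad\|y\|_\infty\le\xi/\epsilon,\qquad
\|h\|_\infty\le1/\epsilon .
\end{equation}

We claim that
\begin{equation}\label{Klower}
dK\ge c_1w(\|y_-\|_\infty)\,dV .
\end{equation}
For the continuous part of $V$ this follows from the term $\lambda\phi(y)$ in
\eqref{K} and from \eqref{phi}. At a jump of $V$, the same formulas give
\[
\Delta K\ge\tfrac12\epsilon(1-\gamma)\,
w\bigl(\max(\|y\|_\infty,\|\Delta u\|_\infty)\bigr)\Delta V .
\]
The vector $y_-$ has a non-positive and a non-negative coordinate, and differs
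from $y-\Delta u$ by a scalar. So
\[
\|y_-\|_\infty\le\max_{n,k}(y_-^n-y_-^k)\le2\|y\|_\infty+2\|\Delta u\|_\infty,
\]
and \eqref{Klower} follows. As $1+\|y_-\|_\infty\le\eta_-/\epsilon$, it implies
$dK'\ge c_2\|h\|^2dV$.

Next, $|x|\le2/\epsilon$ and $1+x-\Delta K'>0$. By concavity of the logarithm,
\[
x-\ln(1+x-\Delta K')\ge x-\ln(1+x)+\frac{\Delta K'}{1+x}
\ge\frac{x^2/2+\Delta K'}{1+2/\epsilon}.
\]
Thus $J$ is non-decreasing and $J\ge c_3(K'+[h\cint Z])\ge c_4q(h)$. Since
$\ln\eta\ge0$, equation \eqref{logeta} gives
\[
c_4q(h)\le J\le\ln\eta_0+h\cint Z .
\]
This excludes the second alternative in the first part of Lemma~\ref{l-gamma}.
So $h\cint Z$ converges and $J_\infty<\infty$. Then $\eta$ converges and
$K'_\infty<\infty$. We have shown that, a.s.\ on the set where (a) and (b)
hold,
\begin{equation}\label{conv}
\xi_t\to\xi_\infty<\infty,\qquad K_\infty<\infty .
\end{equation}
Now $\inf_tr_t>0$ by \eqref{bounds}.

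\emph{Necessity of (b)} is contained in Theorem~\ref{t-predator}, whose proof
below does not use the present theorem.

\emph{Necessity of (a).} Suppose the event
$\Omega_0=\{\inf_{t,n}\lambda_t^n=0\}$ has probability $p>0$, and put
$\ell=-\ln r_0^1>0$. Choose positive numbers $\epsilon_j\downarrow0$,
$\epsilon_1<1$, so small that $4b\ln(1/b)\le\ell/8$ for $0<b\le\epsilon_1$. Let
$\tau_0=0$ and
\[
\tau_j=\inf\{t\ge\tau_{j-1}+1:\min_n\lambda_t^n\le\epsilon_j\}.
\]
All these times are finite on $\Omega_0$. On $\{\tau_j<\infty\}$, let
$b_j\le\epsilon_j$ be the smallest coordinate of $\lambda_{\tau_j}$, let $n_j$
be its index, and put $z_j=2\ln(1/b_j)$.

For constants $s_j\in(0,1/2)$, define a continuous process $g$ as follows. On
$I_j=[\tau_j,\tau_j+2s_j]$ its coordinate $n_j$ rises linearly from 0 to $z_j$
in time $s_j$ and then returns linearly to 0. All its other values are zero.
Consider the processes of Lemma~\ref{l-tilt}. We have $\xi_0=\ell$, and $\xi$
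is constant between the intervals $I_j$. For $t\in I_j$, integration by parts
and \eqref{Kupper} give
\[
|\xi_t-\xi_{\tau_j}|\le3z_j\sup_{s\in I_j}\|Z_s-Z_{\tau_j}\|
+20z_j^2e^{6z_j}(V_{\tau_j+2s_j}-V_{\tau_j}).
\]
By right-continuity we can choose $s_j$ so that the following holds on
$\{\tau_j<\infty\}$, outside an event of probability $2^{-j-1}p$: the
right-hand side is at most $2^{-j-3}\ell$, and
$b_j/2\le\lambda^{n_j}\le2b_j$ on $I_j$.

Remove these events from $\Omega_0$. The remaining event $\Omega_1$ has
probability at least $p/2$. On $\Omega_1$ we have $\xi\ge7\ell/8$ and
$\lambda g\le\ell/8$, so $u\le-3\ell/4$ by \eqref{tilt}. At time $\tau_j+s_j$,
for any $k\ne n_j$, we have $\theta^{n_j}=e^{-z_j}\theta^k\le b_j^2$. Hence at
this time
\[
r=\theta^{n_j}\pi^{n_j}/\lambda^{n_j}\le2b_j\le2\epsilon_j ,
\]
and so $\inf_tr_t=0$ on $\Omega_1$.

To make the construction feasible on all of $\Omega$, let
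$\sigma=\inf\{t:\max_nu_t^n\ge-\ell/2\}$ and replace $g$ by $g\I_{[0,\sigma)}$.
Nothing changes before $\sigma$, and $\sigma=\infty$ on $\Omega_1$. From time
$\sigma$ on we have $\pi=\lambda$, so all coordinates of $\theta$ equal
$r_\sigma$. By \eqref{Zjump}, $r_\sigma$ is a convex combination of the
coordinates of $\theta_{\sigma-}$, and hence is at most $e^{-\ell/2}$. Thus
$u\le-\ell/2$ everywhere. Lemma~\ref{l-tilt} provides competitors against whom
$\inf_tr_t^1=0$ on $\Omega_1$. \qed

\prf{Proof of Theorem~\ref{t-predator}.} Take $g$ and $B$ from
Lemma~\ref{l-gamma}. The process $B$ is a.s.\ bounded below, and
$|\Delta B|\le\sqrt2+1/4<2$. Let $\sigma_0=0$ and
\[
\sigma_{j+1}=\inf\{t>\sigma_j:B_t\le B_{\sigma_j}-1\}.
\]
Almost surely only finitely many of these times are finite. Choose $\beta>0$
with
\[
80\beta e^{6\beta}\le1,\qquad12\beta<\min(\epsilon,-\ln r_0^1),
\]
and put $\beta_j=2^{-j}\beta$. We apply Lemma~\ref{l-tilt} to the process equal
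to $\beta_jg$ on $[\sigma_j,\sigma_{j+1})$.

On $(\sigma_j,\sigma_{j+1}]$ this process has at most one jump, and the
quantity $\bar g$ of that lemma is at most $\beta_j\|g\|$. So for finite $t$ in
this interval, \eqref{tilt} and \eqref{Kupper} give
\begin{equation}\label{stage}
\xi_t-\xi_{\sigma_j}\ge\beta_j(B_t-B_{\sigma_j}-1)\ge-4\beta_j .
\end{equation}
Since $\xi_0\ge-\ln r_0^1-2\beta$, summation over $j$ yields
$\xi\ge-\ln r_0^1-10\beta$. Hence
\[
u\le-\xi+2\beta\le\ln r_0^1+12\beta<0 .
\]
Lemma~\ref{l-tilt} now provides a strategy $\mu$, for which
$\|y\|_\infty\le2\beta\le\epsilon$ and $r^1=\theta\pi\le e^\epsilon r_0^1$.

Let $\sigma_j$ be the last finite one of the times. By \eqref{stage} and
Lemma~\ref{l-gamma}, $\xi-\beta_j\Gamma$ is a.s.\ bounded below. As
$r^1\le e^{-\xi}$, the third inequality of the theorem holds with
$\kappa=\beta_j$. \qed

\bigskip
Theorem~\ref{t-existence} requires one more fact.

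\begin{lemma}\label{l-merge}
If $\Gamma_\infty(\lambda)<\infty$ a.s., then $\lambda_t-\hat\lambda_t\to0$
a.s.
\end{lemma}

\noindent\textbf{Proof.} Fix $t$ and $n$, and write $\E_t$ for conditional
expectation given $\F_t$. Let $k_s=\I(s>t)D_{s-}/D_t$ and $U=k\cint Z^n$. Then
$0\le k\le1$ and $k\cint V_\infty=1$. By \eqref{discounted}, for $s\ge t$,
\[
U_s=\frac1{D_t}\biggl(D_s\lambda_s^n+\int_{(t,s]}D_-R^n\,dV\biggr)-\lambda_t^n .
\]
So $|U|\le1$ and $\E_tU_\infty=\hat\lambda_t^n-\lambda_t^n$.

Put $e_t=\E_t\min(1,\Gamma_\infty-\Gamma_t)$ and
$\tau=\inf\{s>t:\Gamma_s-\Gamma_t\ge1\}$. Then $\P(\tau<\infty\mid\F_t)\le e_t$.
Since $\Delta\Gamma\le2$, also $\E_t(\Gamma_\tau-\Gamma_t)\le3e_t$. Let
$T_i\uparrow\infty$ be stopping times at which the stopped $L$ is bounded and
the variation of $A$ is integrable. Set $\sigma=\min(\tau,\max(T_i,t))$ and
$Q=\E_t\bigl(k|a^n|\cint G_\sigma\bigr)$. We have $|\E_tU_\sigma|\le Q$ and
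\[
\E_t[U]_\sigma=\E_tU_\sigma^2-2\E_t(U_-\cint U)_\sigma\le1+2Q .
\]
Hence
\[
\E_t(k^2c^{nn}\cint G_\sigma)=\E_t([U]_\sigma+k^2\cint V_\sigma)\le2+2Q .
\]
Inequality \eqref{young} now gives $Q\le3e_t/\beta+\beta(1+Q)$. For
$\beta\le1/2$ this implies $Q\le6e_t/\beta+2\beta$. Letting $i\to\infty$ and
using $|\E_t(U_\infty-U_\tau)|\le2e_t$, we obtain
\[
|\hat\lambda_t^n-\lambda_t^n|\le(2+6/\beta)e_t+2\beta .
\]

For $s\le t$, the variable $e_t$ is at most
$\E_t\min(1,\Gamma_\infty-\Gamma_s)$. This is a martingale in $t$, and it
converges a.s.\ to $\min(1,\Gamma_\infty-\Gamma_s)$. By right-continuity the
resulting bound holds for all $t\ge s$ simultaneously. Let $t\to\infty$, then
$s\to\infty$, and then $\beta\to0$. \qed

\prf{Proof of Theorem~\ref{t-existence}.} Under \eqref{nondeg}, $\hat\lambda$
is a strategy satisfying (a), and $\Gamma(\hat\lambda)=0$. So it is survival by
Theorem~\ref{t-criterion}. If $\lambda$ satisfies (b), then
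Lemma~\ref{l-merge} gives $\liminf_t\lambda_t^n>0$ for all $n$. Since
$\lambda,\lambda_->0$, condition (a) holds as well.

Conversely, let $\lambda$ be survival. By Theorem~\ref{t-criterion} and
Lemma~\ref{l-merge}, $\lambda_t-\hat\lambda_t\to0$ and
$\liminf_t\hat\lambda_t^n>0$ for all $n$. The process $D\hat\lambda^n$ is a
non-negative supermartingale, so it stays at zero once it or its left limit
vanishes. This therefore never happens, and \eqref{nondeg} follows. \qed

\prf{Proof of Theorem~\ref{t-structure}.} By Theorem~\ref{t-criterion},
relations \eqref{bounds} and \eqref{conv} hold a.s. In particular, $u$ is
bounded. From $K_\infty<\infty$ and \eqref{phi} we get
$(\lambda y)\cint V_\infty<\infty$ and $[u^n]_\infty<\infty$ for all $n$.
Pinsker's inequality gives $\lambda y\ge\frac12\|\lambda-\pi\|^2$, and
\[
u^n-u^k=\ln(\lambda^n/\lambda^k)-\ln(\pi^n/\pi^k).
\]
Hence $\lambda\sim\pi$ in every profile containing a survival strategy
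$\lambda$. By Theorem~\ref{t-existence}, $\hat\lambda$ is survival too. A
profile containing both strategies shows that $\lambda\sim\hat\lambda$. Thus
$\pi\sim\hat\lambda$ in every profile containing $\lambda$.

If $\xi_\infty=0$, then $r_t^1\to1$ by \eqref{bounds}. If $\xi_\infty>0$, then
$\limsup_tr_t^1<1$ by \eqref{xi-r}. In this case the identity
$\pi-\lambda=(1-r^1)(\tilde\lambda-\lambda)$ gives
$\|\tilde\lambda-\lambda\|^2\cint V_\infty<\infty$, and so
$\|\tilde\lambda-\hat\lambda\|^2\cint V_\infty<\infty$. \qed

\prf{Proof of Proposition~\ref{p-examples}.} In both cases
$Z(\lambda)=Z(\hat\lambda)+f-f_0-f\cint V$, where $Z(\hat\lambda)$ is a local
martingale.

1) Take $G_t=t$. Then $a=\dot f-\rho f$ and $\rho\,\Id\le c\le C\,\Id$ for a
constant $C$. So $\psi$ is bounded above and below by positive multiples of
$w(\|a\|)$. If $\int\|f\|^2dt<\infty$, the integrals $\int w(\|a\|)\,dt$ and
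$\int w(\|\dot f\|)\,dt$ converge or diverge together, because
$w(x+x')\le4w(x)+4w(x')$. A survival strategy satisfies
$\int\|f\|^2dt<\infty$ by Theorem~\ref{t-structure}. Since
$w(x)\le\min(x,x^2)\le2w(x)$, the claim follows from
Theorem~\ref{t-existence}.

2) Let $G_t$ be the integer part of $t$. At integer times,
\[
a_t=\E\bigl((1-\delta_t)f_t\mid\F_{t-1}\bigr)-f_{t-1},\qquad
c_t\ge\underline\delta\,\Id .
\]
Hence
$\psi_t\le\bigl(\E(\|f_t\|^2\mid\F_{t-1})+\|f_{t-1}\|^2\bigr)/\underline\delta$.
If $\sum_t\|f_t\|^2<\infty$, then $\Gamma_\infty<\infty$ by L\'evy's extension
of the Borel--Cantelli lemma, so $\lambda$ is survival.

Conversely, suppose $\lambda$ survives against $\hat\lambda$, which changes
only at integer times. In that profile $\pi-\hat\lambda=r^1f$ with
$\inf_tr_t^1>0$. Theorem~\ref{t-structure}, applied to an investor who uses
$\hat\lambda$, gives $\sum_t\|f_t\|^2<\infty$. \qed

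\prf{The example and Remark~\ref{r-degenerate}.} For $f_t=ze^{-t}\sin e^t$ we
have $a_t=z\cos e^t+O(e^{-t})$, so $\Gamma_t$ grows linearly. Against
$\hat\lambda$ we have $\lambda-\pi=(1-r^1)f$, and hence $\|y_t\|=O(e^{-t})$.
The process $Z$ is Lipschitz in $t$, so $\xi$ is bounded by
Lemma~\ref{l-entropy}. Then $\inf_tr_t^1>0$ by \eqref{bounds}.

Finally, suppose $\hat\lambda$ is a strategy and investor 1 uses it. By
Lemma~\ref{l-entropy}, $\xi+K$ is a non-negative local martingale, so it is
a.s.\ bounded. Therefore $\sup_t\xi_t<\infty$ and
$(\hat\lambda y)\cint V_\infty<\infty$. By \eqref{xi-r}, we have
$\ln r_t^1\ge-\sup_s\xi_s-1$ outside the set $\{t:\hat\lambda_ty_t>1\}$, which
has finite $dV$-measure. \qed

\end{document}
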